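\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{thm}{Theorem}

\def\reals{{\mathbb R}}
\def\E{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\ind{{\mathbb I}}
\def\<{\langle}
\def\>{\rangle}
\def\hH{{\widehat H}}
\def\cG{{\cal G}}
\def\cQ{{\cal Q}}
\def\cD{{\cal D}}
\def\cN{{\cal N}}
\def\eps{\varepsilon}
\def\bd{{\bar\delta}}
\def\bL{{\bar\Lambda}}
\def\Var{{\rm Var}}
\def\Cov{{\rm Cov}}
\def\tr{{\rm tr}\,}

\title{The Geometry Barrier:\\ Minimax Entropy Estimation for Mixtures of Thin Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geometrically adaptive entropy estimators fit a Gaussian around each sample, so that thin, strongly dependent parts of a density can be handled with a fixed number of neighbors. We determine how far any such adaptation can go. Consider mixtures of $M$ Gaussians in a fixed dimension $d\ge3$, with arbitrary covariances and with fixed bounds on the $L_2$ norm and second moment of the density. We show that the minimax absolute error from $n$ samples, for both entropy and mutual information, is of order $\min\{1,M\log n/n\}+n^{-1/2}$. Consistent estimation is therefore possible exactly when $n\gg M\log M$. The logarithm is the price of geometry: if the covariances have bounded condition number, the classical fixed $k$-NN entropy estimator is consistent as soon as $n\gg M$. When $M=n^{1-o(1)}$ and $M\log n=o(n)$, we also determine the leading constant for entropy up to a factor that tends to one as $d$ grows. It is $(1+o(1))d/2$, although a Gaussian has order $d^2$ parameters.
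\end{abstract}

\section{Introduction}

Nearest neighbor (NN) estimators of entropy \cite{KL87} and mutual information \cite{KSG04} treat the density as constant on a ball that holds a few samples. Strong dependence defeats this approximation, because the mass then lies on sheets much thinner than the ball. The remedy proposed in \cite{GVG14,GVG15,LP16} is to learn the local shape from the data. Gao, Oh and Viswanath \cite{GOV16} put this idea on a systematic footing. Their $k$-LNN estimator fits a local Gaussian whose bandwidth is the $k$-NN distance, with $k$ fixed, and subtracts a bias that does not depend on the density. Their theory concerns one fixed density as $n\to\infty$. Their experiments show large gains on thin Gaussians and on a mixture of two thin Gaussians. They ask whether such gains are reflected in convergence rates, and whether local estimators adapt automatically to lower dimensional structure.

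We study the best guarantee that \emph{any} estimator can offer on densities built from the pieces that the $k$-LNN estimator fits, namely mixtures of $M$ Gaussians. When the pieces are round, a fixed $k$ is enough: the error vanishes once the number $n/M$ of samples per piece diverges, however slowly. A thin Gaussian is an affine image of a round one, so one might expect a geometrically adaptive estimator to retain this guarantee for all shapes. We show that no estimator does so in dimension three or higher.

Earlier lower bounds do not detect this obstruction. Those of \cite{GVG14,MS20} require the mutual information to be large, whereas it is bounded in our model. The sharp theory of \cite{HJWW20} is for Lipschitz balls, in which smoothness is the same in all directions. Embedding an alphabet of size $M$ in the mixture cannot give a lower bound above $M/\log M$ samples, since that many suffice for discrete entropy \cite{VV11,JVHW15,WY16}. The answer for Gaussians of unknown shape lies on the other side of $M$.

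\medskip
{\bf Main Results}: All statements concern mixtures in a fixed dimension $d$ that satisfy the normalization \eqref{eq:class} below.
\begin{enumerate}
\item {\bf Entropy} estimation: For $d\ge3$ and all $n$ and $M$, the minimax error is of order $\min\{1,M\log n/n\}+n^{-1/2}$. The same holds for $d=2$ when $M\le n^\gamma$ for a fixed $\gamma<1$.

\item {\bf Leading constant}: For $d\ge4$, $M=n^{1-o(1)}$ and $M\log n=o(n)$, the minimax error is asymptotically between $(\sqrt d-1)^2/2$ and $(d-1)/2$ times $M\log n/n$. The upper bound is achieved by a resubstitution estimator with a distribution-free correction.

\item {\bf Mutual information} estimation: The rate in item 1 holds, under the same conditions, for the mutual information between two blocks of coordinates.

\item {\bf Geometry} as the cause: If the condition numbers are bounded, the fixed $k$-NN entropy estimator is uniformly consistent whenever $n/M\to\infty$.
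\end{enumerate}
Sections \ref{sec:model}--\ref{sec:barrier} state these results and Section \ref{sec:discussion} relates them to the literature. The proofs follow in Sections \ref{sec:proofnet}--\ref{sec:proofround}.

\section{Gaussian mixtures and resubstitution}
\label{sec:model}

Fix $d\ge2$. Let $\cG_M$ be the set of densities $f=\sum_{j=1}^M w_j\,\cN(\mu_j,\Sigma_j)$ on $\reals^d$, with arbitrary mixing weights $w_j\ge0$, means $\mu_j$ and positive definite covariances $\Sigma_j$, such that
\begin{equation}
\label{eq:class}
\int f^2\le 1\;,\qquad \int\|x\|^2f(x)\,dx\le 2d\;.
\end{equation}
These conditions keep the entropy $H(f)=-\int f\log f$ in the interval $[0,\frac d2\log(4\pi e)]$. They allow components that are arbitrarily thin. Given i.i.d.\ samples $X_1,\dots,X_n$ from $f$, the minimax error is
\[
R_H(n,M)=\inf_{\hH}\ \sup_{f\in\cG_M}\ \E\,|\hH-H(f)|\;.
\]
We write $\phi$ for the standard Gaussian density on $\reals^d$, $D(\cdot\|\cdot)$ for relative entropy and $d_{\rm TV}$ for total variation. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $d$ and may change from line to line.

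Our estimator rests on the following count, proved in Section \ref{sec:proofnet}.

\begin{propo}
\label{pro:net}
Let $n\ge3$, $1\le M\le n$ and $\eps=M/(4n\log n)$. There is a finite set $\cQ$ of densities with
\[
\log|\cQ|\;\le\;(d-1)M\log M+CM\log(1/\eps)
\]
such that every $f\in\cG_M$ satisfies $D(f\|q)\le C\eps$ for some $q\in\cQ$.
\end{propo}

The coefficient $d-1$ is much smaller than the number of parameters of a component. The reason is that \eqref{eq:class} prevents a typical component from being very thin in many directions at once. We resubstitute the maximum likelihood fit over $\cQ$ and add a correction that does not depend on $f$:
\begin{equation}
\label{eq:est}
\hH_\cQ\;=\;\min_{q\in\cQ}\Big\{-\frac1n\sum_{i=1}^n\log q(X_i)\Big\}+\frac{\log|\cQ|}{2n}\;.
\end{equation}

\section{Minimax entropy estimation}
\label{sec:main}

\begin{thm}
\label{thm:rate}
Let $d\ge3$. For all $n\ge2$ and $M\ge1$,
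\begin{equation}
\label{eq:rate}
R_H(n,M)\;\asymp\;\min\Big\{1,\frac{M\log n}{n}\Big\}+\frac1{\sqrt n}\;,
\end{equation}
with constants depending only on $d$. For $d=2$ and each $\gamma\in(0,1)$, \eqref{eq:rate} holds for $M\le n^\gamma$, with constants depending on $\gamma$.
\end{thm}

In particular, for $d\ge3$ and $M\to\infty$, the minimax error vanishes if and only if $n/(M\log M)\to\infty$. Near this threshold we can say more.

\begin{thm}
\label{thm:const}
Let $d\ge3$, and set $r_3=1/2$ and $r_d=(\sqrt d-1)^2$ for $d\ge4$. If $n\to\infty$ with $M=n^{1-o(1)}$ and $M\log n=o(n)$, then
\begin{equation}
\label{eq:const}
\Big(\frac{r_d}{2}-o(1)\Big)\frac{M\log n}{n}\;\le\;R_H(n,M)\;\le\;\Big(\frac{d-1}{2}+o(1)\Big)\frac{M\log n}{n}\;.
\end{equation}
The upper bound is achieved by $\hH_\cQ$.
\end{thm}

The ratio of the two constants tends to one as $d\to\infty$. Both theorems are proved in Section \ref{sec:proofmain}.

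\medskip
{\bf The construction}: We hide thin Gaussians in a standard Gaussian background. For $\theta=(v,t)$ with $\|v\|=1$ and $t\in\reals$, and for $a\in(0,1)$, define a \emph{pancake} of thickness $a$ by
\[
g_{\theta,a}=\cN\big(\lambda_a t v,\;I-\lambda_a^2vv^T\big)\;,\qquad \lambda_a=\sqrt{1-a^2}\;.
\]
Fix $\gamma,s\in(0,1]$ and $r$ satisfying
\begin{equation}
\label{eq:r}
0<r<\frac{d}{1+s}-\frac{\gamma}{s}\;,
\end{equation}
and fix a small $\eta\in(0,1/4]$. Set
\begin{equation}
\label{eq:param}
\delta=\frac{2\sqrt2\,r\log n}{\eta^2 n}\;,\qquad \bd=\delta\log n\;,\qquad w=\eta\delta\;,\qquad m=Mw\;.
\end{equation}
Let $v$ be uniform on the part of the unit sphere within distance $1/10$ of $(1,0,\dots,0,1)/\sqrt2$. Let $t$ be independent of $v$ and uniform on $[-\eta,\eta]$. Draw $\theta_1,\dots,\theta_M$ i.i.d.\ from this law and form the random mixture
\begin{equation}
\label{eq:prior}
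f_a=(1-m)\phi+w\sum_{j=1}^M g_{\theta_j,a}\;,\qquad a\in\{\delta,\bd\}\;.
\end{equation}
Write $\Pr_a$ for the law of $n$ samples from $f_a$, averaged over the $\theta_j$.

Each pancake receives order $\log n$ samples. Thinning it from $\bd$ to $\delta$ lowers the entropy by about $r\log n/n$. The following lemma, which is the main step of the paper, says that thinning all $M$ pancakes cannot be detected.

\begin{lemma}
\label{lem:hide}
Let $d\ge2$, assume \eqref{eq:r}, and let $\eta$ be sufficiently small. Then $d_{\rm TV}(\Pr_\delta,\Pr_\bd)\to0$ as $n\to\infty$, uniformly over $M\le n^\gamma$ with $m\le\eta^3$.
\end{lemma}

Intuitively, a pancake has about $n^d$ resolvable positions, and chance alignments of background points mask the true one. The proof, in Section \ref{sec:proofhide}, changes one pancake at a time. Each change must then cost $o(1/M)$ in total variation, where $M$ can be nearly $n$. Two facts give this precision. First, thin and thick pancakes have almost the same long range correlations, which cancel. Second, the likelihood ratio is increasing in the sample configuration, so truncating it can only reduce its covariances.

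\section{Minimax mutual information estimation}

Split the coordinates into two nonempty consecutive blocks. Let $I(f)$ be the mutual information between the blocks, and let $R_I(n,M)$ be the minimax absolute error for estimating $I(f)$ over $\cG_M$.

\begin{thm}
\label{thm:mi}
Theorem \ref{thm:rate} and the lower bound in Theorem \ref{thm:const} hold, under the same conditions, with $R_I$ in place of $R_H$.
\end{thm}

On $\cG_M$ the mutual information is at most $\frac d2\log(4\pi e)$. The difficulty therefore comes from many thin pieces that are individually faint, and not from a large total dependence.

\section{The geometry barrier}
\label{sec:barrier}

Let $\rho_{k,i}$ be the distance from $X_i$ to its $k$-th nearest neighbor, $C_d$ the volume of the unit ball and $\psi$ the digamma function. The Kozachenko--Leonenko estimator is
\[
\hH_{\rm KL}=\frac1n\sum_{i=1}^n\log\big(C_d\,\rho_{k,i}^d\big)+\psi(n)-\psi(k)\;.
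\]
Let $\cG_{M,\kappa}\subset\cG_M$ consist of the mixtures in which every $\Sigma_j$ has condition number at most $\kappa$. The components may still have very different sizes and weights.

\begin{thm}
\label{thm:round}
Fix $d\ge2$, $k\ge1$ and $\kappa\ge1$. If $n/M\to\infty$, then $\sup_{f\in\cG_{M,\kappa}}\E|\hH_{\rm KL}-H(f)|\to0$.
\end{thm}

Now take $d\ge3$ and $M\ll n\le CM\log M$. With round pieces, a single nearest neighbor gives a uniformly consistent estimate. With pieces of unknown shape, the worst case error of every estimator stays bounded away from zero. This applies to all the local likelihood estimators of \cite{GOV16}, whatever the kernel, degree, bandwidth or bias correction. It does not conflict with consistency at a fixed density. It shows that adapting to the geometry requires the number of samples per piece to outgrow $\log M$.

\section{Discussion}
\label{sec:discussion}

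\subsection{Entropy of Gaussian mixtures}
Resubstitution of a fitted Gaussian mixture was proposed as an entropy estimator in \cite{RS23}. Entropy estimation for a convolution with one known spherical Gaussian is studied in \cite{GGP18}, where thin components cannot occur. The recent work \cite{GW26} analyzes the particular estimator of \cite{KSG04} when the noise vanishes as the sample size grows. To our knowledge, the minimax rate for mixtures with unknown covariances had not been determined.

Learning such a mixture to total variation $\epsilon$ takes $\widetilde\Theta(Md^2/\epsilon^2)$ samples \cite{ABH20}. That result leaves the logarithmic factors unspecified, and a lower bound for learning does not apply to a single functional. Given Proposition \ref{pro:net}, our upper bound is the classical code length argument of \cite{BC91}.

\subsection{Sparse detection and hidden directions}
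Hiding a one dimensional perturbation of a Gaussian along a random direction is the idea behind the high dimensional lower bounds of \cite{DKS17}. Here the dimension is fixed and there are many such directions. The logarithmic cost of searching for a thin geometric object is familiar from \cite{ADH05}.

The rate $M\log n/n$ is analogous to the rate for a quadratic functional of a sparse normal mean \cite{CCT17}, with $M$ active coordinates among $n^d$. Likewise, $r_d/d$ is the detection boundary of \cite{Ing97,DJ04} at sparsity exponent $1-1/d$. Those results have independent coordinates. In our setting each sample lies in nearly $n^{d-1}$ candidate pancakes, and Lemma \ref{lem:hide} has to control this dependence.

\subsection{Open problems}
We have not determined the exact constant in Theorem \ref{thm:const} for a fixed $d$. The consistency threshold in the plane is also open. There the number of positions, $n^2$, is comparable to $M^2$, which is the borderline for sparse detection. Finally, $\hH_\cQ$ uses $M$ and an exhaustive search. It would be interesting to attain \eqref{eq:rate} with a fast local estimator.

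\section{Proof of Proposition \ref{pro:net}}
\label{sec:proofnet}

Note that $\eps\le1/4$ and $\log M\le1/\eps$.

\medskip
{\bf Step 1: one Gaussian.} For an integer $\ell\ge1$, say that $g=\cN(\mu,\Sigma)$ has \emph{level} $\ell$ if
\[
\|\mu\|^2+\tr\Sigma\le\ell\quad\text{and}\quad|\Sigma|^{-1/2}\le\ell M\;.
\]
We construct a set $\cD_\ell$ of at most $M^d(\ell/\eps)^C$ Gaussians such that each such $g$ has $D(g\|\tilde g)\le C\eps$ for some $\tilde g\in\cD_\ell$.

Let $e_i$ be orthonormal eigenvectors of $\Sigma$ with eigenvalues $\sigma_i^2$, and let $b_i=\<e_i,\mu\>$. Then $\ell^{-d}/M\le\sigma_i\le\sqrt\ell$ and $|b_i|\le\sqrt\ell$. Put $\zeta=c\eps$. Round $\sigma_i$ down to an integer power $\tilde\sigma_i$ of $1+\zeta$. Round $e_i$ to a point $\tilde e_i$ of a fixed minimal $(\zeta\tilde\sigma_i/\sqrt\ell)$-net of the sphere, and round $b_i$ to a multiple $\tilde b_i$ of $\zeta\tilde\sigma_i$. For $X\sim g$, set
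\[
Z_i=\frac{\<e_i,X\>-b_i}{\sigma_i}\;,\qquad \tilde Z_i=\frac{\<\tilde e_i,X\>-\tilde b_i}{\tilde\sigma_i}\;.
\]
The vector $Z$ is standard Gaussian, and $\E(\tilde Z_i-Z_i)^2\le9\zeta^2$. Hence $\tilde Z=(I+F)Z+h$ with $\|F\|_{\rm F}^2+\|h\|^2\le9d\zeta^2$, and $I+F$ is invertible if $c$ is small. Let $\tilde g$ be the law of $X$ under which $\tilde Z$ is standard Gaussian. It depends only on the rounded values, and
\[
D(g\|\tilde g)=D\big(\cN(h,(I+F)(I+F)^T)\,\big\|\,\cN(0,I)\big)\le C\eps\;.
\]
There are at most $(C\log(2\ell M)/\eps)^d\le(\ell/\eps)^C$ choices of $(\tilde\sigma_i)$. Given these, each pair $(\tilde e_i,\tilde b_i)$ has at most $(C\sqrt\ell/(\zeta\tilde\sigma_i))^d$ values. Since $\prod_i\tilde\sigma_i^{-1}\le2^d\ell M$, the bound on $|\cD_\ell|$ follows.

\medskip
{\bf Step 2: approximation.} Write $f=\sum_jw_jg_j\in\cG_M$, and call $j$ \emph{heavy} if $w_j\ge\eps^2/M$. For heavy $j$, let $\ell_j$ be the least integer $\ell\ge Mw_j$ such that $g_j$ has level $\ell$. By \eqref{eq:class},
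\begin{equation}
\label{eq:budget}
\sum_jw_j(\|\mu_j\|^2+\tr\Sigma_j)\le2d\;,\qquad \sum_jw_j^2|\Sigma_j|^{-1/2}\le(4\pi)^{d/2}\;.
\end{equation}
Therefore $\sum_{\rm heavy}\ell_j\le B$, where $B=CM\eps^{-4}$.

Round $(1-\eps)w_j$ down to a multiple $\tilde w_j$ of $\eps^3/M$. For heavy $j$ we have $\tilde w_j\ge(1-2\eps)w_j$. With $q_0(x)\propto(1+\|x\|^2)^{-d}$ and $\tilde g_j\in\cD_{\ell_j}$ from Step 1, define
\begin{equation}
\label{eq:q}
q=\sum_{\rm heavy}\tilde w_j\tilde g_j+\Big(1-\sum_{\rm heavy}\tilde w_j\Big)q_0\;.
\end{equation}
The weight of $q_0$ is at least $\eps$. Let $f_0$ be the sum of the terms of $f$ that are not heavy, and let $W=\int f_0\le\eps^2$. The log-sum inequality gives
\[
D(f\|q)\le\sum_{\rm heavy}w_j\Big(\log\frac{w_j}{\tilde w_j}+D(g_j\|\tilde g_j)\Big)+\int f_0\log\frac{f_0}{\eps q_0}\;.
\]
The sum is at most $C\eps$. By Jensen's inequality and \eqref{eq:class},
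\[
\int f_0\log f_0\le W\log\frac1W\;,\qquad \int f_0\log\frac1{q_0}\le CW+dW\log\Big(1+\frac{2d}W\Big)\;.
\]
So the last integral is at most $CW\log(e/W)\le C\eps$.

\medskip
{\bf Step 3: counting.} An \emph{atom} of level $\ell$ is a pair $(\tilde w,\tilde g)$, where $\tilde g\in\cD_\ell$ and $\tilde w\in[0,\ell/M]$ is a multiple of $\eps^3/M$. There are at most $M^d(\ell/\eps)^C$ such atoms. Let $\cQ$ be the set of densities \eqref{eq:q} that arise from $\cG_M$. Each is determined by a multiset of at most $M$ atoms of total level at most $B$.

Put $y=e^{-M/B}$. The sum of $y^{\rm level}$ over all atoms is at most $S=M^d\eps^{-C}$. Put $x=M/(2S)\le1/2$. The generating function for multisets gives
\[
|\cQ|\,x^My^B\le\prod_{\rm atoms}(1-xy^{\rm level})^{-1}\le e^{2xS}=e^M\;.
\]
Thus $|\cQ|\le(2e^2S/M)^M$, as claimed. \qed

\section{Proof of Lemma \ref{lem:hide}}
\label{sec:proofhide}

In this section constants may also depend on $\gamma,s,r,\eta$, and $n$ is large. Condition \eqref{eq:r} forces $\gamma<1$ when $d=2$.

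\subsection{Overlap of two pancakes}

Let $\varphi_a$ be the $\cN(0,a^2)$ density on $\reals$. For $|t|\le\eta$, direct calculation gives
\begin{equation}
\label{eq:ratio}
\frac{g_{\theta,a}(x)}{\phi(x)}=\frac{\varphi_a(t-\lambda_a\<v,x\>)}{\varphi_1(t)}\le\frac2a\;.
\end{equation}
Let $K_\varrho$ be the density of a standard bivariate Gaussian with correlation $\varrho$, divided by the product of its marginals:
\[
K_\varrho(t,t')=\frac1{\sqrt{1-\varrho^2}}\exp\Big\{-\frac{\varrho^2(t-t')^2}{2(1-\varrho^2)}+\frac{\varrho\,tt'}{1+\varrho}\Big\}\;.
\]
Take $Z\sim\phi$ and independent standard normals $N,N'$. The variables $\lambda_a\<v,Z\>+aN$ and $\lambda_b\<v',Z\>+bN'$ are standard normal with correlation $\lambda_a\lambda_b\<v,v'\>$. Computing their joint density by conditioning on $Z$, and using \eqref{eq:ratio}, we get
\begin{equation}
\label{eq:overlap}
\int\frac{g_{\theta,a}\,g_{\theta',b}}{\phi}=K_{\lambda_a\lambda_b\<v,v'\>}(t,t')\;.
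\end{equation}
In particular,
\begin{equation}
\label{eq:diag}
\frac1{\sqrt2\,a}\le\int\frac{g_{\theta,a}^2}{\phi}\le\frac{e^{\eta^2/2}}{a\sqrt{2-a^2}}\;.
\end{equation}
For $\varrho\in[1/2,1)$ and $|t|,|t'|\le1$, put $\sigma=\sqrt{1-\varrho^2}$ and $z=|t-t'|/\sigma$. Then $K_\varrho\le C\sigma^{-1}e^{-z^2/8}$ and $|\partial_\varrho\log K_\varrho|\le C\sigma^{-2}(1+z^2)$. Consequently
\begin{equation}
\label{eq:Kbounds}
K_\varrho(t,t')\le\frac{C}{\sigma+|t-t'|}\;,\qquad|\partial_\varrho K_\varrho(t,t')|\le\frac C{(\sigma+|t-t'|)^3}\;.
\end{equation}

\subsection{Reduction to one pancake}

Let $n'=n+n^{2/3}$. A Poisson process of intensity $n'f_a$ has at least $n$ points with probability tending to one. On that event, $n$ randomly chosen points of it are i.i.d.\ from $f_a$. So it suffices to compare the two Poisson experiments.

Under the prior \eqref{eq:prior}, the process is a sum $\Pi+\Pi_1^a+\dots+\Pi_M^a$ of independent processes. Here $\Pi$ is Poisson with intensity measure $\nu=n'(1-m)\phi\,dx$, and, given $\theta_j$, the process $\Pi_j^a$ is Poisson with intensity $n'wg_{\theta_j,a}$. Replace $\Pi_j^\delta$ by $\Pi_j^\bd$ one index at a time. Adding an independent process cannot increase total variation, so it is enough to prove
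\begin{equation}
\label{eq:single}
d_{\rm TV}\big(\Pi+\Pi_1^\delta,\ \Pi+\Pi_1^\bd\big)=o(n^{-\gamma})\;.
\end{equation}
Define
\[
u_\theta=\frac{w\,g_{\theta,\delta}}{(1-m)\phi}\;,\qquad \bar u_\theta=\frac{w\,g_{\theta,\bd}}{(1-m)\phi}\;.
\]
By \eqref{eq:ratio}, both take values in $[0,1]$. Given $\theta_1=\theta$, the likelihood ratio of $\Pi+\Pi_1^\delta$ with respect to $\Pi$ is
\[
\Lambda_\theta=e^{-\int u_\theta d\nu}\prod_{x\in\Pi}(1+u_\theta(x))\;.
\]
Define $\bL_\theta$ in the same way from $\bar u_\theta$. Below, $\E_0$, $\Var$ and $\Cov$ refer to $\Pi$, and $\E_\theta$ averages over the prior. We use two standard facts about a Poisson process of finite intensity $\nu$ \cite{LP17}:
\begin{itemize}
\item $\E_0\prod_{x\in\Pi}h(x)=\exp\int(h-1)\,d\nu$ for bounded $h\ge0$.
\item (Harris--FKG inequality, \cite[Theorem 20.4]{LP17}.) Two square integrable functionals that are nondecreasing under the addition of points have nonnegative covariance.
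\end{itemize}
For two parameters $\theta,\theta'$, set
\[
\alpha_0=\int u_\theta u_{\theta'}\,d\nu\;,\qquad\alpha_1=\int u_\theta\bar u_{\theta'}\,d\nu\;,\qquad\alpha_2=\int\bar u_\theta\bar u_{\theta'}\,d\nu\;.
\]
By the first fact, $\Cov(\Lambda_\theta,\Lambda_{\theta'})$, $\Cov(\Lambda_\theta,\bL_{\theta'})$ and $\Cov(\bL_\theta,\bL_{\theta'})$ equal $e^{\alpha_0}-1$, $e^{\alpha_1}-1$ and $e^{\alpha_2}-1$ respectively.

By \eqref{eq:overlap}, $\alpha_i=AK_{\varrho_i}(t,t')$, where $A=n'w^2/(1-m)\le C\bd$. The three correlations $\varrho_i$ lie in $[1/2,\<v,v'\>]$ and differ by at most $\bd^2$. Throughout this interval, $1-\varrho^2\ge\|v-v'\|^2/2$. Also $1-\varrho_2^2\ge\bd^2$. With $\xi=\|v-v'\|+|t-t'|$, the bounds \eqref{eq:Kbounds} give
\begin{equation}
\label{eq:alpha}
0\le\alpha_i\le C\,\frac\bd\xi\;,\qquad|\alpha_i-\alpha_j|\le C\,\frac{\bd^3}{\xi^3}\;,\qquad\alpha_2\le C\;.
\end{equation}
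For independent $\theta,\theta'$ drawn from the prior, $\Pr(\xi\le z)\le Cz^d$ for all $z>0$.

\subsection{Truncation}

Choose $r'>r$ that still satisfies \eqref{eq:r}. By \eqref{eq:param} and \eqref{eq:diag}, if $\eta$ is small enough then $\int u_\theta^2\,d\nu\le2r'\log n$ for every $\theta$. Since $(1+u)^{1+s}-1-(1+s)u\le s(1+s)u^2/2$ for $u\ge0$, we have $\E_0\Lambda_\theta^{1+s}\le n^{s(1+s)r'}$.

Put $\tau=n^{d-\gamma}$. Condition \eqref{eq:r} for $r'$ says that $s(d-\gamma)-s(1+s)r'=\gamma+\epsilon$ for some $\epsilon>0$. Hence
\begin{equation}
\label{eq:beta}
\tau^{-s}\,\E_0\Lambda_\theta^{1+s}\le\beta\;,\qquad\text{where }\beta=n^{-\gamma-\epsilon}\;.
\end{equation}
Write $\Lambda_\theta=U_\theta+V_\theta$, with $U_\theta=\min(\Lambda_\theta,\tau)$ and $V_\theta=(\Lambda_\theta-\tau)_+$. Both parts are nondecreasing functionals. By \eqref{eq:beta}, $\E_0V_\theta\le\beta$ and $\E_0U_\theta^2\le\tau\beta$. Since $\E_0\Lambda_\theta=\E_0\bL_\theta=1$,
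\begin{equation}
\label{eq:L1}
\E_0\big|\E_\theta\Lambda_\theta-\E_\theta\bL_\theta\big|\le2\beta+\Big(\Var\big(\E_\theta U_\theta-\E_\theta\bL_\theta\big)\Big)^{1/2}\;.
\end{equation}
The variance equals the average, over independent $\theta$ and $\theta'$, of
\[
T=\Cov(U_\theta,U_{\theta'})-2\Cov(U_\theta,\bL_{\theta'})+\Cov(\bL_\theta,\bL_{\theta'})\;.
\]
We bound $T$ in two cases.

\medskip
{\bf Case 1: $\xi\le\bd$.} The first covariance is at most $\tau\beta$. The second is nonnegative by Harris--FKG. The third is at most $C$ by \eqref{eq:alpha}. Thus $T\le\tau\beta+C$.

\medskip
{\bf Case 2: $\xi>\bd$.} Now every $\alpha_i$ is at most $C$. Expand $\Cov(U_\theta+V_\theta,U_{\theta'}+V_{\theta'})$ into four terms. All are nonnegative by Harris--FKG, so $\Cov(U_\theta,U_{\theta'})\le e^{\alpha_0}-1$. Therefore
\begin{equation}
\label{eq:far}
T\le e^{\alpha_0}-2e^{\alpha_1}+e^{\alpha_2}+2\Cov(V_\theta,\bL_{\theta'})\;.
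\end{equation}
Let $\Pi'$ be an independent Poisson process of intensity $\bar u_{\theta'}\nu$. A change of measure shows that the last covariance equals $\E[V_\theta(\Pi+\Pi')-V_\theta(\Pi)]$. Adding $\Pi'$ multiplies $\Lambda_\theta$ by $W=\prod_{x\in\Pi'}(1+u_\theta(x))\ge1$, which is independent of $\Pi$. Moreover,
\[
(\Lambda_\theta W-\tau)_+-(\Lambda_\theta-\tau)_+\le\Lambda_\theta(W-1)\,\ind(\Lambda_\theta W>\tau)\le\tau^{-s}\Lambda_\theta^{1+s}(W^2-1)\;.
\]
Since $u_\theta\le1$, we have $\E W^2=\exp\int(2u_\theta+u_\theta^2)\bar u_{\theta'}\,d\nu\le e^{3\alpha_1}$. So $\Cov(V_\theta,\bL_{\theta'})\le\beta(e^{3\alpha_1}-1)$. Combining this with \eqref{eq:alpha} and \eqref{eq:far},
\[
T\le C\,\frac{\bd^3}{\xi^3}+C\beta\,\frac\bd\xi\;.
\]

We now average, using $\Pr(\xi\le z)\le Cz^d$ and $\bd=n^{-1+o(1)}$. The variance in \eqref{eq:L1} is at most
\[
C\big(\tau\beta\,\bd^d+\bd^{\min(d,3)}\log n+\beta\bd\big)\le n^{o(1)}\big(n^{-2\gamma-\epsilon}+n^{-\min(d,3)}+n^{-1-\gamma-\epsilon}\big)\;.
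\]
This is $o(n^{-2\gamma})$, because $\gamma\le1$, with strict inequality when $d=2$. Hence \eqref{eq:single} holds, uniformly in $M$. \qed

\section{Proofs of Theorems \ref{thm:rate}, \ref{thm:const} and \ref{thm:mi}}
\label{sec:proofmain}

\subsection{Lower bounds}

\begin{lemma}
\label{lem:risk}
Let $d\ge2$, assume \eqref{eq:r}, and let $\eta$ be sufficiently small. For all large $n$, and all $M\le n^\gamma$ with $m\le\eta^3$,
\[
\min\{R_H(n,M+1),R_I(n,M+1)\}\ge(1-C\sqrt\eta)\,\frac{rM\log n}{2n}\;,
\]
where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
Put $\Delta=rM\log n/n=m\eta/(2\sqrt2)$. Note that $m^2\le m\eta^2\le C\eta\Delta$. Take $n$ so large that $\bd\le\eta$ and $1/\log n\le\eta$.

\emph{Reduction to relative entropy.} We have
\[
\int\|x\|^2f_a=d+w\lambda_a^2\sum_j(t_j^2-1)=d-m+O(m\eta^2)\;.
\]
Therefore
\begin{equation}
\label{eq:HD}
H(f_a)=H(\phi)-m/2-D(f_a\|\phi)+O(\eta\Delta)\;.
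\end{equation}
Let superscripts $(1)$ and $(2)$ denote restrictions, or marginals, to the two blocks. Our choice of the law of $v$ ensures $\|v^{(i)}\|\le0.81$. The marginal of a pancake is again a pancake, with $\lambda_a$ replaced by $\lambda_a\|v^{(i)}\|$. By \eqref{eq:diag}, its $\chi^2$ divergence from $\phi^{(i)}$ is at most $C$. Convexity then gives $D(f_a^{(i)}\|\phi^{(i)})\le\chi^2(f_a^{(i)}\|\phi^{(i)})\le Cm^2$. As $\phi$ is a product density,
\begin{equation}
\label{eq:ID}
I(f_a)=D(f_a\|\phi)-\sum_{i=1}^2D(f_a^{(i)}\|\phi^{(i)})=D(f_a\|\phi)+O(\eta\Delta)\;.
\end{equation}

\emph{Thin pancakes.} Let $h_j=wg_{\theta_j,\delta}/\phi$, so that $0\le h_j\le2\eta$. Let $b=1-m$ and $\Phi(z)=(b+z)\log(1+z/b)-z$. Then
\[
D(f_\delta\|\phi)=\log b+m+\int\phi\,\Phi\Big(\sum_jh_j\Big)\;.
\]
The function $\Phi$ is convex and vanishes at $0$, so it is superadditive on $[0,\infty)$. Also $\Phi(z)\ge z^2/(2+4\eta)$ on $[0,2\eta]$, and $\log b+m\ge-m^2$. By \eqref{eq:diag}, for every realization of the $\theta_j$,
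\begin{equation}
\label{eq:thin}
D(f_\delta\|\phi)\ge\frac{Mw^2}{(2+4\eta)\sqrt2\,\delta}-m^2\ge(1-C\eta)\Delta\;.
\end{equation}

\emph{Thick pancakes.} Averaging \eqref{eq:ratio} over $t$ gives $\E_\theta g_{\theta,a}\le(2/\eta)\phi$ pointwise. Separating diagonal and off-diagonal terms, for either value of $a$,
\begin{equation}
\label{eq:chi}
\E\,\chi^2(f_a\|\phi)\le\E\int\frac{(w\sum_jg_{\theta_j,a})^2}{\phi}\le\frac{2mw}{a}+\frac{2m^2}{\eta}\;.
\end{equation}
For $a=\bd$, the right side is at most $4m\eta^2\le C\eta\Delta$. By Markov's inequality, $D(f_\bd\|\phi)\le\sqrt\eta\,\Delta$ except with probability $C\sqrt\eta$.

\emph{Conclusion.} For either $a$, \eqref{eq:chi} is at most $C\eta^4$. Since $\int f_a^2\le(2\pi)^{-d/2}(1+\chi^2(f_a\|\phi))$ and $\int\|x\|^2f_a\le d$, we have $f_a\in\cG_{M+1}$ except with probability $C\eta^4$.

Condition the two priors on these good events. By Lemma \ref{lem:hide}, the two resulting laws of the sample are within $C\sqrt\eta$ in total variation for large $n$. By \eqref{eq:HD}, \eqref{eq:ID} and \eqref{eq:thin}, the values of $-H$ lie below some $x_0$ under one prior and above $x_1=x_0+(1-C\sqrt\eta)\Delta$ under the other. The same is true of $I$.

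Any estimate $z$ satisfies $(z-x_0)_++(x_1-z)_+\ge x_1-x_0$. Integrate this against the minimum of the two laws of the sample. The two Bayes risks then sum to at least $(1-C\sqrt\eta)(x_1-x_0)$, which proves the lemma.
\end{proof}

We next obtain the term $n^{-1/2}$. Take two centered Gaussians with unit variances, in which only the first and last coordinates are correlated, with correlations $1/2$ and $1/2+c/\sqrt n$. Both belong to $\cG_1$. For small $c$, their $n$-fold products are within $1/2$ in total variation, by Pinsker's inequality. Their values of $H$, and of $I$, differ by order $n^{-1/2}$. Hence $R_H$ and $R_I$ are at least $c/\sqrt n$. This also settles \eqref{eq:rate} from below when $M=1$ or $n$ is bounded.

For the rest of the lower bound in \eqref{eq:rate}, apply Lemma \ref{lem:risk} with a fixed small $\eta$ and with $\min\{M-1,\lfloor cn/\log n\rfloor\}$ pancakes. For $d\ge3$ take $\gamma=s=1$ and $r=1/4$. For $d=2$ take $s=1$ and $r=(1-\gamma)/2$.

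For the lower bound in \eqref{eq:const}, take $\gamma=1$. Choose $s=1$ if $d=3$, and $s=1/(\sqrt d-1)$ if $d\ge4$. The right side of \eqref{eq:r} then equals $r_d$. Use $M-1$ pancakes. The condition $m\le\eta^3$ holds eventually, since $M\log n=o(n)$. Let $n\to\infty$, then $\eta\to0$, and then $r\uparrow r_d$.

\subsection{Upper bounds}

Since $H$ and $I$ are bounded on $\cG_M$, we may assume $n\ge3$ and $M\le n/\log n$. We repeatedly use the following consequence of Markov's inequality: for densities $p$ and $q$ and for $X\sim p$,
\begin{equation}
\label{eq:markov}
\Pr\big(\log q(X)-\log p(X)>z\big)\le e^{-z}\;.
\end{equation}

First we show that
\begin{equation}
\label{eq:var}
\E(\log f(X_1))^2\le C\qquad\text{for all }f\in\cG_M\;.
\end{equation}
For the positive part, $\E(\log f)_+^2\le\int f^2\le1$. For the negative part, write $-\log f=\log(q_0/f)-\log q_0$, with $q_0$ as in Section \ref{sec:proofnet}. Then use \eqref{eq:markov} and the second moment bound. It follows that $H_n^*=-\frac1n\sum_i\log f(X_i)$ satisfies $\E|H_n^*-H(f)|\le C/\sqrt n$.

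Let $N=\log|\cQ|$ and $Y=\max_{q\in\cQ}\sum_i\log(q/f)(X_i)$. Then $\hH_\cQ=H_n^*-(Y-N/2)/n$. A union bound and \eqref{eq:markov} give $\E(Y-N)_+\le1$.

Now take $q\in\cQ$ with $D(f\|q)\le C\eps$, and let $Y'=\sum_i\log(f/q)(X_i)$. We have $\E Y'\le Cn\eps$, and $\E Y'_-\le1$ by \eqref{eq:markov}. Since $Y\ge-Y'$, this gives $\E Y_-\le\E Y'_+\le Cn\eps+1$. Finally, $|Y-N/2|\le N/2+(Y-N)_++Y_-$. By Proposition \ref{pro:net},
\[
\E|\hH_\cQ-H(f)|\le\frac{(d-1)M\log M}{2n}+\frac{CM}n\log\frac{4n\log n}M+\frac C{\sqrt n}\;.
\]
This proves the upper bounds in Theorems \ref{thm:rate} and \ref{thm:const}.

For mutual information, write $I(f)=H(f^{(1)})+H(f^{(2)})-H(f)$, and estimate each marginal entropy by \eqref{eq:est} using the marginals of the members of $\cQ$. Marginalization does not increase relative entropy, so the argument above applies once we verify \eqref{eq:var} for the marginals. The negative part is handled as before. For the positive part, write
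\[
\log f^{(1)}=\log\frac{f^{(1)}\otimes q_0^{(2)}}f+\log f-\log q_0^{(2)}\;,
\]
and apply \eqref{eq:markov}, \eqref{eq:var} and the second moment bound to the three terms. The second block is symmetric. This completes the proof of Theorem \ref{thm:mi}. \qed

\section{Proof of Theorem \ref{thm:round}}
\label{sec:proofround}

Here constants may depend on $d$, $k$ and $\kappa$. Let $P_i$ be the probability that $f$ assigns to the ball of radius $\rho_{k,i}$ around $X_i$. It has the Beta$(k,n-k)$ law, so $\E\log P_i=\psi(k)-\psi(n)$, and $\log(nP_i)$ has a bounded second moment. With $V_i=nC_d\rho_{k,i}^d$,
\[
\hH_{\rm KL}=H_n^*+\frac1n\sum_i(\log P_i-\E\log P_i)+\frac1n\sum_iJ_i\;,\qquad J_i=\log\frac{f(X_i)V_i}{nP_i}\;.
\]
The first term is within $C/\sqrt n$ of $H(f)$ in mean, by \eqref{eq:var}.

For the second term, clip $\log(nP_i)$ to $[-n^{1/4},n^{1/4}]$. This changes it by at most $Cn^{-1/4}$ in mean. Almost surely, a sample is among the $k$ nearest neighbors of at most $Ck$ others \cite[Lemma 20.6]{BD15}. Resampling one point therefore changes at most $C$ summands. By the Efron--Stein inequality, the clipped average has variance at most $Cn^{-1/2}$. It remains to show that $\E|J_1|\to0$ uniformly.

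\medskip
{\bf Uniform integrability.} Let $z\ge1$. The density of $X_1-X_2$ is bounded by $\int f^2\le1$, so a union bound gives $\Pr(V_1\le1/z)\le1/z$.

For the upper tail, define $h$ by $nC_dh^d=z$, and partition $\reals^d$ into cubes of diameter $h$. If $\rho_{k,i}>h$, the cube containing $X_i$ holds at most $k$ samples. Counting the cubes that meet the ball of radius $L=z^{1/(d+2)}$ around the origin, and using exchangeability,
\[
\Pr(V_1>z)\le\frac{Ck(1+L/h)^d}n+\frac{2d}{L^2}\le C\big(n^{-1}+z^{-2/(d+2)}\big)\;.
\]
Also $\Pr(V_1>z)\le(k+1)\Pr(\|X_1\|>h/2)\le C(n/z)^{2/d}$. Use the first bound for $z\le n^2$ and the second for $z>n^2$. This gives $\Pr(V_1>z)\le Cz^{-1/(d+2)}$. Thus $\log V_1$ has a bounded second moment, and by \eqref{eq:var} so does $J_1$.

\medskip
{\bf Convergence in probability.} The condition number bound gives
\[
\int\|\nabla g_j\|\le(\tr\Sigma_j^{-1})^{1/2}\le C|\Sigma_j|^{-1/(2d)}\;.
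\]
By H\"older's inequality and \eqref{eq:budget},
\[
\int\|\nabla f\|\le C\sum_{j=1}^M\big(w_j^2|\Sigma_j|^{-1/2}\big)^{1/d}\,w_j^{(d-2)/d}\cdot1^{1/d}\le CM^{1/d}\;.
\]
Fix $z\ge1$ and take $h$ as above. Let $\omega(x)$ be the average of $|f(x+y)-f(x)|$ over $\|y\|\le h$. Note that $e^{-J_1}f(X_1)$ is the average of $f$ over the $k$-NN ball of $X_1$. On the event $1/z\le V_1\le z$, we therefore have $|e^{-J_1}-1|\le z^2\omega(X_1)/f(X_1)$. Moreover,
\[
\E\frac{\omega(X_1)}{f(X_1)}=\int\omega\le h\int\|\nabla f\|\le C\Big(\frac{zM}n\Big)^{1/d}\longrightarrow0\;.
\]
The complementary event has probability at most $Cz^{-1/(d+2)}$. Letting $z\to\infty$ shows that $J_1\to0$ in probability, uniformly over $\cG_{M,\kappa}$. Together with the second moment bound, this gives $\E|J_1|\to0$ uniformly. \qed

\end{document}
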